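# On Zero Regret of Gain Mismatch in Minimum Mean Square Error Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A minimum mean square error (MMSE) estimator designed for the wrong gain of an additive white Gaussian channel normally has positive *regret*, or excess mean square error. We determine all cases in which the regret is zero, with no assumption on the input distribution. Constant inputs and zero-mean Gaussian inputs give elementary cases. For any other input, zero regret occurs at no more than one pair of gains, and the larger gain must be an *integer* multiple of the smaller. Conversely, every integer ratio occurs. The inputs that realize a given pair form a two-parameter family of Gaussian densities multiplied by positive periodic functions. We also show that regret is at least quadratic in a small gain error, unless the input is constant or is a zero-mean Gaussian received at 0 dB.

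## I. Introduction

Suppose that a receiver knows the distribution of a signal and the level of the noise, but holds a wrong value for the channel gain. It applies the estimator that would be optimal if its value were right. Fozunbal [1] called the resulting loss regret and bounded it from above, for small gain errors, in terms of Fisher information. Upper bounds leave a more basic question open: can a wrong gain cost nothing at all?

It can. For a zero-mean Gaussian input, the slope of the MMSE estimator first rises and then falls with the gain, so two different gains give the same estimator. One might expect this to characterize the Gaussian distribution. For comparison, the MMSE estimator is linear at two signal-to-noise ratios only for Gaussian source and noise [2]. Liu [3] recently showed that no nondegenerate compactly supported prior has posterior means that share a regularizer at two noise levels. On the other hand, non-Gaussian priors can have linear optimal estimators under $L^p$ loss with $p>2$ [4]. These results concern different conditions, and we know of no earlier study of ours.

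The answer depends on the arithmetic of the two gains. If their ratio is not an integer, zero regret forces a constant or Gaussian input. If it is an integer, there is exactly a two-parameter family of further inputs. Thus a non-Gaussian input can tolerate a gain error of a factor $2$ or $3$ at no cost, but never a factor $3/2$ or $2.01$. Each exceptional input tolerates only one pair of gains. We also treat small gain errors, where we identify the only cases in which the regret vanishes faster than the quadratic order in [1].

The problem leads to a nonlinear Gaussian convolution equation, Eq. (5) below, that is known in physics. It is the static $p$-adic string equation [5], whose periodic solutions were studied by expansions and numerics in [6]. For integer exponents it describes fixed points of hierarchical renormalization, and periodic solutions near the constant one were constructed in [7], [8]. Here periodicity must be proved rather than assumed, and we must decide which solutions come from an input distribution.

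For periodicity we follow the scheme of Frank and König [9] and König [10], who showed for certain differential equations that value and slope at one point determine a bounded solution. The proof in [10] uses sign changes and variation diminishing. The Gaussian kernel belongs to no finite-order differential operator, so we give a separate argument, with a column-selection idea from [11]. For the integer condition we count zeros of a heat flow along a vertical line in the complex plane. The tools are Sturm's classical ones [12]. Vladimirov [13] used the splitting of multiple zeros for the time-dependent string equation.

## II. Setup

Let
$$Y=aX+V,$$
where $a>0$, the real input $X$ has distribution $P$, and $V\sim\mathcal N(0,\sigma_v^2)$ is independent of $X$. The MMSE estimator for gain $a$ is
$$\phi_a(y)=\frac{\int x\,e^{-(y-ax)^2/2\sigma_v^2}\,P(dx)}{\int e^{-(y-ax)^2/2\sigma_v^2}\,P(dx)} .$$
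As in [1], the absolute regret of using gain $\hat a$ is
$$R(\hat a,a)=\mathbb E\big[(\phi_{\hat a}(Y)-\phi_a(Y))^2\big].\tag{1}$$
This is the excess mean square error when $X$ has finite variance. Definition (1) makes sense for every $P$, and we assume no moments.

The estimators are continuous and $Y$ has a positive density. Hence $R(\hat a,a)=0$ if and only if $\phi_{\hat a}\equiv\phi_a$, and the same is true of the relative regret of [1]. We call $(a,b)$ a *zero-regret pair* of $P$ if $0<a<b$ and $\phi_a\equiv\phi_b$. It does not matter which member is the true gain.

For a point mass, every pair has zero regret. For $P=\mathcal N(m,\sigma_x^2)$ with $\sigma_x>0$,
$$\phi_a(y)=\frac{m\sigma_v^2+a\sigma_x^2y}{a^2\sigma_x^2+\sigma_v^2},\tag{2}$$
so $(a,b)$ has zero regret exactly when $m=0$ and $ab=\sigma_v^2/\sigma_x^2$.

We write $g_t$ for the $\mathcal N(0,t)$ density and $G_t$ for convolution with $g_t$.

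## III. Zero-Regret Pairs

### A. Reduction to a Heat Flow

Fix $a<b$ and put
$$r=b/a,\qquad \tau=r-1,\qquad T=r+1.$$
By rescaling $X$ and $Y$, we may assume that
$$\sigma_v=1,\qquad ab=1/T.\tag{3}$$
Call a finite function $w$ a *profile* if there is a nonzero nonnegative measure $\nu$ on $\mathbb R$ such that
$$w=G_r\nu,\qquad w^r=G_1\nu.\tag{4}$$

**Lemma III.1.** *Under (3), $(a,b)$ is a zero-regret pair of $P$ if and only if $P\propto e^{-x^2/2T}\nu(dx)$ for a measure $\nu$ satisfying (4). This is a bijection between such inputs and profiles. Every profile is bounded and satisfies*
$$w=G_\tau (w^r).\tag{5}$$

*Proof:* The proof is in Appendix A.

The profile $w\equiv1$ corresponds to Lebesgue measure and hence to the Gaussian input. In general, the common estimator is $z+rw'(z)/w(z)$, where $z=y/(a+b)$.

### B. Periodicity

From now on, "periodic" excludes constants. The *contrast* of a periodic profile is $\lambda=\min w/\max w$.

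**Lemma III.2.** *Let $w\not\equiv1$ be a profile whose measure $\nu$ is not a single atom. Then $w$ is periodic, it is symmetric about each of its critical points, and $\min w<1<\max w$. Two periodic profiles with the same $r$ and the same contrast are translates of each other.*

*Proof:* The proof is in Appendix B.

### C. The Integer Condition

Eq. (5) has periodic solutions for every real $r>1$, as Appendix D shows. The arithmetic enters through the requirement that a solution have the form $G_r\nu$.

**Lemma III.3.** *If a periodic profile exists, then $r$ is an integer. Moreover, for each $t\in(1,r)$, the entire function $G_t\nu$ has a simple complex zero.*

*Proof:* The proof is in Appendix C.

Irrational ratios are easy to exclude, because a complex zero of $G_r\nu$ of order $k$ is a zero of $G_1\nu$ of order $rk$. Rational ratios pass this test when all the zeros are suitably multiple. The main work in Lemma III.3 is to rule that out.

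**Lemma III.4.** *For every integer $r\ge2$ and every $\lambda\in(0,1)$, there is a periodic profile of contrast $\lambda$. Its measure $\nu$ has a positive, real-analytic, periodic density.*

*Proof:* The proof is in Appendix D.

That proof also gives the integer a meaning. For every observation $y$, the posterior of $X$ under gain $ra$ is the law of the average of $r$ independent draws from the posterior under gain $a$. The two posteriors differ, but their means agree.

### D. Classification

We now return to the original units.

**Theorem III.1.** *Consider inputs that are neither Gaussian nor point masses.*

1. *Each such input has at most one zero-regret pair. If $(a,b)$ is that pair, then $b/a$ is an integer.*
2. *Let $a>0$ and $b=ra$, with $r\ge2$ an integer. There are positive, real-analytic, periodic functions $\psi_\lambda$, $0<\lambda<1$, with least periods $L_\lambda$, such that the inputs with zero-regret pair $(a,b)$ are exactly those with density proportional to*
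$$\psi_\lambda(x-\delta)\,\exp\Big(-\frac{ab\,x^2}{2\sigma_v^2}\Big),\qquad 0<\lambda<1,\quad 0\le\delta<L_\lambda.\tag{6}$$
*Different parameters $(\lambda,\delta)$ give different inputs.*

*Proof:* The proof is in Appendix E.

The theorem and Eq. (2) have the following consequences.

**Corollary III.1.** *Let $X$ be nonconstant.*

1. *No three distinct gains give the same estimator.*
2. *If $X$ has two zero-regret pairs, or one whose ratio is not an integer, then $X$ is zero-mean Gaussian.*
3. *If $X$ has no everywhere positive real-analytic density, for example if it is discrete or bounded, then $R(\hat a,a)>0$ whenever $\hat a\neq a$.*

## IV. Small Gain Errors

### A. A Lower Bound

Define
$$\gamma(a)=\mathbb E\big[(\partial_a\phi_a(Y))^2\big]\in[0,\infty],$$
where the derivative is taken at a fixed observation.

**Lemma IV.1.** *We have*
$$\liminf_{\hat a\to a}\frac{R(\hat a,a)}{(\hat a-a)^2}\ge\gamma(a).\tag{7}$$
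*Moreover, $\gamma(a)=0$ if and only if $P$ is a point mass or $P=\mathcal N(0,\sigma_v^2/a^2)$.*

*Proof:* The proof is in Appendix F.

### B. Blind Channel Estimation

Let $\hat a_n$ be computed from past outputs, and suppose that $\sqrt n(\hat a_n-a)$ converges in law to $\mathcal N(0,v)$ with $v>0$. For an asymptotically efficient estimator, $v$ is the reciprocal of the output Fisher information. Eq. (7) and Fatou's lemma give
$$\liminf_{n\to\infty}\;n\,\mathbb E[R(\hat a_n,a)]\ge v\,\gamma(a).$$
For such estimators, the order $1/n$ in [1] therefore cannot be improved outside the two cases of Lemma IV.1.

**Example IV.1 (Gaussian input at 0 dB).** Let $X\sim\mathcal N(0,\sigma_x^2)$ and $a\sigma_x=\sigma_v$. Eq. (2) gives
$$R(\hat a,a)=\frac{\sigma_x^2\,(\hat a-a)^4}{2(a^2+\hat a^2)^2}.$$
At this gain, the two members of a Gaussian zero-regret pair merge. It is also the gain at which the regret scalar of [1] takes its minimum, which equals $1$. The true quadratic coefficient is $0$.

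## V. Recap and Conclusion

We classified the scalar inputs for which a wrong channel gain causes no regret. Besides constants and zero-mean Gaussians, they are the periodically modulated Gaussians (6). These exist precisely for integer gain ratios, and each has a single zero-regret pair. For small gain errors, the zero-mean Gaussian at 0 dB is the only nonconstant input whose regret is smaller than quadratic.

Our zero-counting arguments are one-dimensional. They do not settle the corresponding question for vector inputs or for the FIR channels that motivate [1].

## Appendix: Proofs

### A. Proof of Lemma III.1

Put $\nu=e^{x^2/2T}P$ and $u(t,z)=G_t\nu(z)$, which is finite for $0<t<T$. For later use, take any gains $a'<b'$ with $a'b'=1/T$, and set
$$r'=b'/a',\qquad t=T/(1+r'),\qquad z=y/(a'+b').$$
Then $b'^2+1/T=1/t$ and $a'^2+1/T=1/(r't)$. Completing the square shows that the posteriors under $b'$ and $a'$ are proportional to
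$$g_t(z-x)\,\nu(dx)\qquad\text{and}\qquad g_{r't}(z-x)\,\nu(dx).\tag{8}$$
Their means are $z+t\,\partial_z\ln u(t,z)$ and $z+r't\,\partial_z\ln u(r't,z)$. Therefore
$$\phi_{a'}\equiv\phi_{b'}\iff u(t,\cdot)=c\,u(r't,\cdot)^{r'}\ \text{ for some }c>0.\tag{9}$$
For the pair $(a,b)$ we have $t=1$, and exactly one positive multiple of $\nu$ makes $c=1$. This gives (4). The semigroup property then gives (5).

For any profile, $\ln w(x)+x^2/2r$ is the logarithm of a Laplace transform, so it is convex. Hence
$$\tfrac12\big(w(x+y)^r+w(x-y)^r\big)\ge w(x)^re^{-y^2/2}.$$
Integrating against $g_\tau(y)$ and using (5) gives $w\ge w^r/\sqrt r$. Thus $w$ is bounded, and consequently
$$\sup_x\nu([x,x+1])<\infty.\tag{10}$$
In particular $e^{-x^2/2T}\nu$ is finite, so every profile comes from an input. Since $G_r$ is injective on tempered distributions, $w$ determines $\nu$. ∎

It follows that $\nu$ inherits every translation or reflection symmetry of $w$. By (10), $u(t,\cdot)$ is entire for each $t>0$, and
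$$|u(t,x+iy)|\le u(t,x)\,e^{y^2/2t}.\tag{11}$$
Differentiating (4) and continuing analytically, we obtain
$$u_z(1,z)\,u(r,z)=r\,u(1,z)\,u_z(r,z),\qquad z\in\mathbb C.\tag{12}$$

### B. Proof of Lemma III.2

We need three propositions. The first collects classical facts of Sturm type [12].

A *heat solution* on $[s,t]\times\mathbb R$ is a real continuous function $C$ that solves $\partial_tC=\frac12\partial_x^2C$ after time $s$ and is bounded in modulus by $Ke^{Kx^2}$ for some $K$. We write $S_D(f)$ for the number of sign changes of $f$ on an interval $D$.

**Proposition 1.** *Let $C$ and $H\ge0$ be heat solutions on $[s,t]\times\mathbb R$.*

(i) *Let $D$ be $\mathbb R$, or a closed half-line at whose endpoint $C$ never vanishes. Then $S_D(C(t,\cdot))\le S_D(C(s,\cdot))$.*

(ii) *If $C(t,\cdot)$ has a zero of order $k$ at $x_0$, then for small $\epsilon>0$ the function $C(t-\epsilon,\cdot)$ has at least $k$ sign changes within $O(\sqrt\epsilon)$ of $x_0$.*

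(iii) *Suppose that at time $t$ we have $|C|>H$ at two points, with $m\ge1$ zeros of $C$ between them, counted with multiplicity. Then at time $s$ we have $|C|>H$ at two points, with at least $m$ sign changes of $C$ between them.*

*Proof:* Every component of the positivity set of a heat solution reaches time $s$. Otherwise the maximum principle, which holds under our growth bound, would make the solution nonpositive on that component. The same is true in $[s,t]\times D$, since a component that meets the lateral side contains that whole side.

Join points of alternating sign at time $t$ to time $s$ by paths inside such components of $\{C>0\}$ and $\{-C>0\}$. Consecutive paths are disjoint, so their endpoints keep their order. This proves (i).

By Taylor's formula and the heat equation, $\epsilon^{-k/2}C(t-\epsilon,x_0+\sqrt\epsilon\,\xi)$ tends to a nonzero multiple of the Hermite polynomial $\mathrm{He}_k(\xi)$. This polynomial has $k$ simple real zeros, which proves (ii).

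For (iii), move to a slightly earlier time. By (ii) there are at least $m+1$ points of alternating sign, the outermost being the two given points, where $|C|>H$ still holds. Repeat the path argument, taking the two outer paths in the positivity sets of $C-H$ or $-C-H$. ∎

**Proposition 2.** *Let $f\not\equiv0$ be bounded and real-analytic, with $f\cdot G_\tau f\ge0$ on $\mathbb R$. Suppose that the set of points where $f$ changes sign is either finite or unbounded in both directions. Then every real zero of $G_\tau f$ is simple.*

*Proof:* The sign changes divide $\mathbb R$ into consecutive intervals $I_j$. Index them so that $(-1)^jf\ge0$ on $I_j$. We first construct continuous functions $c_n$, and finite blocks $J_n$ of consecutive indices that exhaust the index set, such that:

- (a) $|c_n|\le|f|$ and $S_{\mathbb R}(c_n)\le|J_n|-1$;
- (b) for each $j\in J_n$, the function $(-1)^jG_\tau c_n$ is positive somewhere in $I_j$;
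- (c) $c_n\to f$ pointwise along a subsequence.

If there are finitely many intervals, take $c_n=f$. Steps 1 and 2 treat the other case, in which $j$ ranges over $\mathbb Z$ and each $I_j$ is bounded.

*Step 1: construction.* Let $f_j=f1_{I_j}$ and $B_{jk}=\int f_j\,G_\tau f_k$. Each row is absolutely summable, and
$$\sum_kB_{jk}=\int_{I_j}f\,G_\tau f>0.$$
The Gaussian kernel is strictly totally positive [14]: $\det[g_\tau(x_i-y_l)]>0$ for increasing $(x_i)$ and $(y_l)$. By integration, every minor of the matrix $A_{jk}=(-1)^{j+k}B_{jk}$ is positive.

Let $J_n=\{-n,\dots,n\}$. Choose $M_n\ge n$ so that $\sum_{|k|\le M_n}B_{jk}>0$ for all $j\in J_n$. Among the vectors $(\theta_k)_{|k|\le M_n}$ with entries in $[0,1]$ and
$$\sum_{|k|\le M_n}B_{jk}\theta_k=\sum_{|k|\le M_n}B_{jk},\qquad j\in J_n,\tag{13}$$
take one that minimizes $\sum_k\theta_k$. Put $c_n=\sum_k\theta_kf_k$. Then (b) follows from (13).

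If $c_n$ had $2n+1$ sign changes, the support of $\theta$ would contain $2n+2$ increasing indices of alternating parity. By Cramer's rule, the corresponding $(2n+1)\times(2n+2)$ submatrix of $A$ has a null vector with strictly alternating signs. The same submatrix of $B$ therefore has a strictly positive null vector. Subtracting a small multiple of it from $\theta$ contradicts minimality. This proves (a).

*Step 2: convergence.* Pass to a subsequence along which each $\theta_k$ converges, say to $\theta_k^*$, and put $c=\sum_k(1-\theta_k^*)f_k$. We must show that $c=0$. The limit of (13) gives $\int f_j\,G_\tau c=0$. Hence $\int_{I_j}c\,G_\tau c=0$ for every $j$.

Let $C(t,x)=G_tc(x)$ and
$$Z(x)=\frac12\int_0^{\tau/2}\big[C_x(t,x)C(\tau-t,x)-C(t,x)C_x(\tau-t,x)\big]\,dt.$$
Let $\alpha<\beta$ be endpoints of intervals $I_j$, and integrate $\partial_t[C(t,x)C(\tau-t,x)]$ over $[0,\tau/2]\times[\alpha,\beta]$. The term at $t=0$ vanishes, and the heat equation gives
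$$\int_\alpha^\beta C(\tau/2,x)^2\,dx=Z(\beta)-Z(\alpha).\tag{14}$$
Since $c$ is bounded, $|C|\le K$ and $|C_x|\le K/\sqrt t$. So $Z$ is bounded, and (14) shows that $C(\tau/2,\cdot)\in L^2$.

It follows that at each time after $\tau/2$, both $C$ and $C_x$ tend to zero as $|x|\to\infty$. By dominated convergence, $Z(x)\to0$. Now (14) gives $G_{\tau/2}c=0$, so $c=0$. This proves (c).

*Step 3: counting.* Suppose that $G_\tau f$ has a multiple zero, say at $0$. Choose $\eta>0$ such that $f\,G_\tau f>0$ for $0<|x|\le\eta$. By Proposition 1(ii), we can choose $\epsilon\in(0,\tau)$ such that $G_{\tau-\epsilon}f$ has at least two sign changes in $[-\eta,\eta]$ and $G_tf(\pm\eta)\ne0$ for $\tau-\epsilon\le t\le\tau$. For large $n$ in the subsequence, $c_n$ has these two properties as well, with the same signs at $\pm\eta$.

At most one endpoint of the intervals $I_j$ lies in $[-\eta,\eta]$. By (b), $G_\tau c_n$ therefore has at least $|J_n|-2$ sign changes on $(-\infty,-\eta]$ and $[\eta,\infty)$ together. By Proposition 1(i), so does $G_{\tau-\epsilon}c_n$. Adding the two in the middle and applying Proposition 1(i) on $\mathbb R$ gives $S_{\mathbb R}(c_n)\ge|J_n|$. This contradicts (a). ∎

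**Proposition 3.** *If a profile has $\inf w=0$, then $\nu$ is a single atom.*

*Proof:* Put $m_{\alpha\beta}=(r\alpha+\beta)/T$. We have
$$g_1(z-\alpha)\,g_r(z-\beta)=g_T(\alpha-\beta)\,g_{r/T}(z-m_{\alpha\beta}).$$
For real $z$, Eq. (12) therefore reads
$$\iint(\alpha-\beta)\,g_T(\alpha-\beta)\,g_{r/T}(z-m_{\alpha\beta})\,\nu(d\alpha)\nu(d\beta)=0.\tag{15}$$
Define
$$\mathcal E(z)=\iint(\alpha-\beta)\,g_T(\alpha-\beta)\int_{m_{\beta\alpha}}^{m_{\alpha\beta}}g_{r/T}(z-s)\,ds\;\nu(d\alpha)\nu(d\beta).$$
The integrand is positive for $\alpha\neq\beta$, because $m_{\alpha\beta}-m_{\beta\alpha}=\tau(\alpha-\beta)/T$. Both it and its $z$-derivative are bounded in modulus by $Ke^{-c(\alpha-z)^2-c(\beta-z)^2}$ for some $c>0$. By symmetry in $\alpha$ and $\beta$, the derivative $\mathcal E'$ is $-2$ times the left side of (15). So $\mathcal E$ is constant.

If $w(z_n)\to0$, then $\nu([z_n-L,z_n+L])\to0$ for every $L$. Together with (10) and the Gaussian bound, this gives $\mathcal E(z_n)\to0$. Hence $\mathcal E\equiv0$, so $\nu\otimes\nu$ is carried by the diagonal. ∎

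We now prove the lemma. Suppose that $w'(x_0)=0$, and let $\tilde w(x)=w(2x_0-x)$. The function $f=w^r-\tilde w^r$ is odd about $x_0$, so its set of sign changes is finite or unbounded in both directions. By (5), $G_\tau f=w-\tilde w$, which has the sign of $f$ and a multiple zero at $x_0$. Proposition 2 forces $w=\tilde w$.

Suppose that $w$ has at most one critical point. Then it has limits at $\pm\infty$. They are positive by Proposition 3, so both equal $1$ by (5). Hence $w-1$ has one strict sign, and so does $w^r-w$. But
$$\int_{-L}^L(w^r-w)=\int(w^r-1)\big(1_{[-L,L]}-G_\tau1_{[-L,L]}\big)\longrightarrow0\qquad(L\to\infty),$$
because the last factor is bounded by Gaussian tails centered at $\pm L$. This is a contradiction.

Thus $w$ has two consecutive critical points. Reflection in them shows that $w$ is periodic and strictly monotone between its minima and maxima. Eq. (5) gives $\min w>(\min w)^r$ and $\max w<(\max w)^r$, so $\min w<1<\max w$.

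Finally, let $w_1,w_2$ have the same contrast. We may assume that
$$\min w_1\le\min w_2<1<\max w_1\le\max w_2.$$
Let $p_i(h)$ be the slope of $w_i$ at height $h$ on a rising branch. The continuous function $p_1-p_2$ is nonnegative at $\min w_2$ and nonpositive at $\max w_1$. So, after a translation, $w_1$ and $w_2$ share a value and a slope at some point.

The function $f=w_1^r-w_2^r$ is almost periodic. If it takes both signs, it therefore does so on every half-line. Proposition 2 applies and gives $w_1=w_2$. ∎

### C. Proof of Lemma III.3

Translate $w$ so that it is even and $w(0)=\min w<1$. Let its period be $2\pi/\omega$, and let $\nu_n$ be the Fourier coefficients of $\nu$. They are real, bounded, and even in $n$. For $0\le s\le\tau$ and real $y$, define
$$U(s,y)=u(r-s,iy)=\sum_{n\in\mathbb Z}\nu_n\,e^{-(r-s)\omega^2n^2/2}\,e^{-n\omega y}.$$
By (11), $U$ is a heat solution, and it is even in $y$. Write $W=U(0,\cdot)$ and $W_1=U(\tau,\cdot)$. Termwise integration, (12), and (11) give, respectively,
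$$W_1=G_\tau W,\qquad W_1'W=rW_1W',\qquad |W(y)|\le e^{y^2/2r}.\tag{16}$$

*Step 1: $W$ has a real zero.* Otherwise $W>0$. Since $W_1(0)=W(0)^r$, Eq. (16) then gives $W=(G_\tau W)^{1/r}$. Keeping only the part of the convolution over $[-1,1]$, we find $W\ge A_0e^{-y^2/2v_0}$ for some $A_0,v_0>0$. Iteration gives $W\ge A_ne^{-y^2/2v_n}$, where
$$v_{n+1}=r(v_n+\tau),\qquad A_{n+1}^r=A_n\sqrt{v_n/(v_n+\tau)}.$$
Here $v_n\to\infty$, and so $A_n\to1$. This contradicts $W(0)<1$.

By (16), $W$ and $W_1$ have the same zeros, and a zero of $W$ of order $k$ has order $rk$ for $W_1$. Therefore $r$ is rational, say $r=p/q$ in lowest terms, and every zero of $W_1$ has order at least $p$. Let $N(\ell)$ be the number of distinct zeros of $W$ in $[-\ell,\ell]$.

*Step 2: two consequences of periodicity.* We claim that
$$N(\ell)=O(\ell),\tag{17}$$
and that for each large $\ell$ there is $y_\ell\in[\ell,\ell+O(1)]$ with
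$$|W_1(y_\ell)|\ge e^{-O(\ell\ln\ell)}.\tag{18}$$

Since $u(1,\cdot)$ is even, periodic, and entire, we can write $u(1,z)=\Phi(\cos\omega z-1)$ with $\Phi$ entire and $\Phi(0)>0$. By (11), $\ln\max_{|\zeta|\le Q}|\Phi(\zeta)|=O(\ln^2Q)$. Hadamard's theorem gives
$$\Phi(\zeta)=\Phi(0)\prod_k(1-\zeta/\zeta_k).$$
Jensen's formula at radius $Q^2$ shows that the number $n(Q)$ of zeros in $|\zeta|\le Q$ is $O(\ln Q)$. As $W_1(y)=\Phi(\cosh\omega y-1)$, this proves (17).

Now take $Q=\cosh\omega\ell-1$ and $n=n(4Q)$. Some $\zeta\in[Q,2Q]$ has distance at least $Q/(2n+2)$ from all the zeros with $|\zeta_k|\le4Q$. Each of the corresponding $n$ factors has modulus at least $1/(8n+8)$. The product of the remaining factors has modulus at least
$$\exp\Big(-4Q\sum_{|\zeta_k|>4Q}|\zeta_k|^{-1}\Big)=e^{-O(\ln Q)}.$$
Defining $y_\ell>0$ by $\cosh\omega y_\ell-1=\zeta$ proves (18).

*Step 3: tracing the zeros back.* Put $\kappa=2r-\frac14$. Let $H(s,\cdot)=G_sH(0,\cdot)$, where
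$$H(0,y)=2\exp\Big(\frac{y^2}{2r}-\frac{\kappa\ell^2}{r}\Big)\cosh\frac{\ell y}{r}.$$
This is a heat solution up to time $\tau$, since $\tau<r$. By (16),
$$H(0,y)\ge|W(y)|\qquad\text{for }|y|\ge\kappa\ell.\tag{19}$$
The identity $g_\tau(y-x)\,e^{x^2/2r}=\sqrt r\,e^{y^2/2}g_{r\tau}(x-ry)$ gives
$$H(\tau,y)=2\sqrt r\,\exp\Big(\frac{y^2}2-\frac{\kappa\ell^2}r+\frac{\tau\ell^2}{2r}\Big)\cosh(\ell y).$$
Hence $H(\tau,\pm y_\ell)=\exp\big(-\ell^2/(4r)+O(\ell)\big)$. By (18), $|U|>H$ at $(\tau,\pm y_\ell)$ for all large $\ell$.

Between these two points, $W_1$ has at least $pN(\ell)$ zeros counted with multiplicity. Proposition 1(iii) gives as many sign changes of $W$, and by (19) they lie in $[-\kappa\ell,\kappa\ell]$. Thus, for all large $\ell$,
$$N(\kappa\ell)\ge p\,N(\ell)\ge p.\tag{20}$$
Iterating (20) and comparing with (17) gives $p\le\kappa<2r$. Since $p=qr$, we conclude that $q=1$.

*Step 4: intermediate times.* Suppose that all zeros of $u(t,\cdot)$ are multiple for some $t\in(1,r)$, and put $s=r-t$. Apply Proposition 1(iii) first on $[s,\tau]$. The resulting $pN(\ell)$ sign changes at time $s$ give at least $2pN(\ell)$ zeros with multiplicity. A second application, on $[0,s]$, yields (20) with $2p$ in place of $p$. Then $2r=2p\le\kappa$, which is false. ∎

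### D. Proof of Lemma III.4

*Step 1: a periodic solution of (5), for any real $r>1$.* Let $\mathcal K$ be the set of continuous, even, $2\pi$-periodic functions $v$ that are nondecreasing on $[0,\pi]$, with $v(0)=\lambda$ and $v(\pi)=1$. It is convex and closed in the uniform norm.

For $v\in\mathcal K$ and $s>0$, put $F=G_s(v^r)$. The method of images gives
$$F'(x)=\int_0^\pi k_s(x,y)\,d(v^r)(y)>0,\qquad 0<x<\pi,\tag{21}$$
where $k_s$ is the Dirichlet heat kernel of $(0,\pi)$. Hence $\alpha F-\beta\in\mathcal K$ for
$$\alpha=\frac{1-\lambda}{F(\pi)-F(0)},\qquad \beta=\frac{F(0)-\lambda F(\pi)}{F(\pi)-F(0)}.$$
The periodized Gaussian becomes uniform as $s\to\infty$. We can therefore fix $s_1$ such that $\beta>0$ for all $v$ when $s=s_1$. For $0<s_0<s_1$, consider the continuous self-map
$$(v,s)\mapsto\big(\alpha F-\beta,\ \Pi(s-\beta)\big)$$
of $\mathcal K\times[s_0,s_1]$, where $\Pi$ is the projection onto $[s_0,s_1]$.

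For $s$ in this range, $k_s(x,y)/(\sin x\sin y)$ lies between two positive constants [15, Ch. 4]. Since $\int_0^\pi\alpha F'=1-\lambda$, Eq. (21) shows that the functions $\alpha F-\beta$ are uniformly Lipschitz. Schauder's theorem gives a fixed point. At that point $\beta<0$ is impossible, as it would force $s=s_1$. So either $\beta=0$, or $\beta>0$ and $s=s_0$.

Suppose that the second alternative holds along a sequence $s=s_0\to0$. The fixed points satisfy
$$v'(x)=\alpha r\int_0^\pi k_s(x,y)\,v(y)^{r-1}v'(y)\,dy.\tag{22}$$
Integrating against $\sin x$ gives $\alpha r\lambda^{r-1}e^{-s/2}\le1$. Thus $\alpha$ is bounded, and so is $\beta\le\alpha$. By Helly's theorem, along a subsequence $v\to v_*$ pointwise, $\alpha\to\alpha_*$, and $\beta\to\beta_*\ge0$.

At a continuity point $x_1\in(0,\pi/4)$ of $v_*$, the fixed-point equation gives $v_*(x_1)+\beta_*=\alpha_*v_*(x_1)^r$. So $\alpha_*v_*(x_1)^{r-1}\ge1$. By monotonicity, eventually
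$$\alpha rv^{r-1}\ge(1+r)/2\qquad\text{on }[\pi/4,3\pi/4].$$
Let $h(x)=\max(-\cos2x,0)$, the first Dirichlet eigenfunction of this smaller interval. The maximum principle gives $\int_0^\pi k_s(x,y)h(x)\,dx\ge e^{-2s}h(y)$. Integrating (22) against $h$ now yields $1\ge e^{-2s}(1+r)/2$, which is false for small $s$.

Hence some fixed point has $\beta=0$. Then $w(x)=\alpha^{1/\tau}v(x\sqrt{s/\tau})$ solves (5) and has $\min w/\max w=\lambda$.

*Step 2: for integer $r$, this solution is a profile.* A product of $r$ translates of $g_t$ is a positive multiple of a translate of $g_{t/r}$. So if $w=G_t\mu$ with $\mu\ge0$, then $w^r=G_{t/r}\mu'$ with $\mu'\ge0$, and (5) gives $w=G_{\tau+t/r}\mu'$.

Starting from $t=\tau$, we obtain $w=G_{r-r^{-n}}\mu_n$ with $\mu_n\ge0$ for every $n\ge0$. Since $w$ is bounded, the measures $\mu_n$ satisfy (10) uniformly. A vague limit point $\nu$ therefore satisfies $w=G_r\nu$. Finally $G_\tau(G_1\nu-w^r)=0$, so (4) holds.

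*Step 3: regularity.* By (8), the posterior under gain $a$ has characteristic function
$$\chi(z,\xi)=e^{i\xi z-r\xi^2/2}\,\frac{w(z+ir\xi)}{w(z)}.$$
Under gain $b$, it is
$$e^{i\xi z-\xi^2/2}\,\frac{w(z+i\xi)^r}{w(z)^r}=\chi(z,\xi/r)^r.$$
This is the averaging property stated after the lemma. It shows that the support of $\nu$ is closed under averages of $r$ points, and so has no bounded gap. Being invariant under a translation, the support is all of $\mathbb R$. Hence $|\chi(z,\xi)|<1$ for $\xi\ne0$.

The function $|\chi|$ is continuous and is periodic in $z$. So $\Lambda(\xi)=\sup_z|\chi(z,\xi)|$ is at most $e^{-c}$ on $1\le|\xi|\le r$, for some $c>0$. Applying $G_r=G_\tau G_1$ to $e^{i\xi x}\nu(dx)$ gives
$$w\,\chi(\cdot,\xi)=G_\tau\big[w^r\chi(\cdot,\xi/r)^r\big].$$
By (5), $\Lambda(\xi)\le\Lambda(\xi/r)^r$, and therefore $\Lambda(\xi)\le e^{-c|\xi|/r}$ for $|\xi|\ge1$.

Fourier inversion shows that the posterior under $a$, and hence $\nu$, has a real-analytic density. This density is positive almost everywhere. The posterior under $b$ is a rescaled $r$-fold convolution of the one under $a$, so its density is positive everywhere. The same is then true of $\nu$. ∎

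### E. Proof of Theorem III.1

Single atoms $\nu$ correspond to point masses, and $w\equiv1$ corresponds to a Gaussian. By Lemma III.2 all other profiles are periodic, and by Lemma III.3 they require an integer $r$. For an integer $r$, Lemmas III.2 and III.4 give exactly one profile of each contrast, up to translation. The bijection of Lemma III.1, in the original units, now gives (6). None of these densities is Gaussian, since $\psi_\lambda$ is periodic and nonconstant.

It remains to show that the pair is unique. Suppose that $(a,b)$ and $(a',b')$ are distinct zero-regret pairs of one such input. The periodic factors in (6) are bounded above and away from zero, so $ab=a'b'$. The two integer ratios then differ, say $2\le r'<r$.

Normalize as in (3). By (9), $u(t,\cdot)=c\,u(r't,\cdot)^{r'}$, where $t=(1+r)/(1+r')\in(1,r)$. Every complex zero of $u(t,\cdot)$ is therefore multiple, which contradicts Lemma III.3. ∎

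### F. Proof of Lemma IV.1

Inequality (7) is Fatou's lemma applied to (1). For the second claim, take $\sigma_v=1$ and put
$$M(y)=\int e^{axy-a^2x^2/2}P(dx).$$
Both $M$ and $\partial_aM$ are entire in $y$. Also $|M(y)|\le e^{|y|^2/2}$ and $a\phi_a=M'/M$.

If $\gamma(a)=0$, then $\partial_a\phi_a\equiv0$. Differentiating $a\phi_a=M'/M$ in $a$ gives
$$\frac{M'}{aM}=\Big(\frac{\partial_aM}{M}\Big)',$$
first on $\mathbb R$ and then as meromorphic functions. The right side has no nonzero residue, while the left side has one at every zero of $M$. Thus $M$ has no zeros.

By Hadamard's theorem, $M$ is the exponential of a polynomial of degree at most two. Hence $e^{-a^2x^2/2}P$ is a multiple of a Gaussian or of a point mass, and so is $P$. For a Gaussian, Eq. (2) shows that $\partial_a\phi_a\equiv0$ exactly when $m=0$ and $a\sigma_x=\sigma_v$. For a point mass, $\phi_a$ does not depend on $a$. ∎
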